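\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\setenumerate{label=\textup{(\alph*)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{U_{\textup{ad}}}
\newcommand{\wpone}{w.p.$1$}
\newcommand{\wsto}{\rightharpoonup^*}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Sample-Based Consistency in
Conic-Constrained Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

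\begin{document}
\maketitle

\begin{abstract}
Geiersbach and Milz proved that sample average approximation is consistent
for a class of nonconvex stochastic programs in Banach spaces with almost sure
conic constraints. Their main theorem concerns Karush--Kuhn--Tucker points,
including the multipliers. We give a short, self-contained proof under the
same hypotheses. A single inequality yields the multiplier bound, feasibility,
stationarity, and complementarity, whether the sampled constraints are
enforced exactly or penalized. The only law of large numbers we quote is the
scalar one. The consistency of optimal values and solutions follows from the
same elementary tools.
\end{abstract}

\section{Introduction}
In optimal control under uncertainty and in shape-constrained learning, a
decision must often satisfy a constraint for almost every value of a random
parameter. A computation can enforce only finitely many of these constraints.
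If the problem is nonconvex, it typically returns a Karush--Kuhn--Tucker (KKT)
point, which need not be a minimizer. A scalar problem shows what kind of
convergence can be expected of such points.

\begin{example}[A random upper bound]
Let $\xi$ be uniform on $[0,1]$, and consider
\[
\min_{u\in[-2,2]}\ \tfrac12(u-1)^2
\quad\text{s.t.}\quad u-\xi\le 0\quad\text{a.s.}
\]
The solution is $u=0$, and its multiplier is the Dirac measure $\delta_0$.
Keeping only the constraints for independent samples $\xi^1,\dots,\xi^N$ gives
the solution $u_N=\min_{i\le N}\xi^i$ and the multiplier
$(1-u_N)\delta_{u_N}$. With probability one (\wpone), these multipliers
converge to $\delta_0$ weakly$^*$, but not in norm.
\end{example}

Geiersbach and Milz \cite{GM} established convergence of this kind for
\begin{equation}
\tag{P}\label{eq:P}
\min_{u\in U}\ \E[\mathscr{J}(Bu,\xi)]+\psi(u)
\quad\text{s.t.}\quad
\mathscr{G}(Bu,\xi)\in K\quad\text{for $\pP$-a.e.\ }\xi\in\Xi .
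\end{equation}
Here $U$ is a dual Banach space, $\psi$ is convex, $K$ is a closed convex
cone, and the linear operator $B$ turns weak$^*$ convergence into norm
convergence. The sample average approximation (SAA) of \eqref{eq:P} replaces
$\pP$ with the empirical measure of $N$ samples. Their main result
\cite[Lemma~4.6 and Theorem~4.7]{GM} says that, \wpone, if SAA KKT points
$u_N$ converge weakly$^*$ to a point satisfying a linearized Slater condition,
then the multipliers $\lambda_N$ are bounded, and the weak$^*$ limit points of
$(u_N,\lambda_N)$ are KKT points of \eqref{eq:P}. The purpose of this paper is
to prove this result and its companions more simply.

\subsection*{Literature review and discussion}
The only earlier proof we know is the one in \cite{GM}. It treats the parts of
the KKT system separately. Feasibility comes from the epigraphical law of
large numbers of Hess \cite{Hess}, applied to an indicator function whose
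measurability is checked with an inverse image theorem for multifunctions
\cite{AF}. Stationarity comes from the uniform law of large numbers of Le Cam
\cite{LeCam}. The multiplier bound uses a third probabilistic estimate, on the
norms of the sampled gradients. The bound and the passage to the limit are
then adapted to Moreau--Yosida regularization.

Several ingredients of our proof are known. Lemma~\ref{lem:fatou} is the lower
half of the epigraphical law of large numbers \cite{AW,Hess,KW}. Its proof,
which takes infima over small neighborhoods, is Wald's argument \cite{Wald}.
The use of $B$ as a source of compactness is taken from \cite{GM} and from
Milz and Surowiec \cite{MS}. Milz \cite{Milz} applied an epigraphical law to
directional derivatives in order to treat stationary points of problems
without conic constraints. P\'erez-Aros \cite{PA} applied one to sampled
constraints in order to treat minimizers.

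On the deterministic side, bounding multipliers through a constraint
qualification is classical \cite{ZK}. The closest arguments are in
\cite[Lemmas~4.6 and 4.9]{GM} and in the analysis of augmented Lagrangian
methods by Kanzow and Steck \cite[Section~7]{KS}. Our key inequality
\eqref{eq:key} is the familiar variational inequality form of the KKT
conditions, with the value of the penalty kept on its left-hand side. What we
add is the observation that this inequality carries the whole proof, and that
a one-sided estimate suffices to pass to the limit in it.

\subsection*{Contributions}
\begin{enumerate}[nosep]
\item One argument (Theorem~\ref{thm:main}) proves both multiplier bounds and
both KKT consistency theorems of
\cite[Lemmas~4.6, 4.9 and Theorems~4.7, 4.10]{GM}. It needs no uniform law of
large numbers, no recovery sequences, no theorem on measurable multifunctions,
and no estimate of the norms of the sampled gradients.
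\item The same argument shows that limits of regularized KKT points are
feasible, a step not carried out in \cite{GM}; see
Remark~\ref{rem:feasibility}.
\item The two results on optimal values and solutions,
\cite[Propositions~3.1 and 3.4]{GM}, also receive a common short proof
(Proposition~\ref{prop:primal}).
\end{enumerate}
No result of \cite{GM} is used. We do not revisit its finite-sample estimates
or its applications.

\subsection*{Outline}
Section~\ref{sec:setup} states the hypotheses and proves the probabilistic
lemma. Section~\ref{sec:primal} treats optimal values and solutions.
Section~\ref{sec:KKT}, which is independent of Section~\ref{sec:primal},
proves the main theorem.

\section*{Notation and conventions}
Banach spaces are real, $\langle\cdot,\cdot\rangle$ is the dual pairing, and
$\wsto$ is weak$^*$ convergence. We write $\partial$ for the convex
subdifferential and $I_K$ for the function equal to $0$ on $K$ and $\infty$
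elsewhere. The polar of a closed convex cone $K$ is
$K^-=\{\mu\mid\langle\mu,k\rangle\le0\text{ for all }k\in K\}$. For $r\in K$,
testing with $k=0$ and $k=2r$ shows that
\begin{equation}
\label{eq:cone}
\langle\mu,k-r\rangle\le0\ \text{ for all }k\in K
\quad\Longleftrightarrow\quad
\mu\in K^-\ \text{ and }\ \langle\mu,r\rangle=0 .
\end{equation}

\paragraph{Sequences}
The letter $\cN$ denotes an infinite subset of $\mathbb{N}$. Limits involving
a sequence $(x_N)_{\cN}$ are taken as $N\to\infty$ in $\cN$. A limit point is
the limit of a subsequence. We use the sequential Banach--Alaoglu theorem: a
bounded sequence in the dual of a separable Banach space has a weak$^*$ limit
point.

\paragraph{Probability}
Let $\pP$ be a completed Borel probability measure on a complete separable
metric space $\Xi$. Its support $S$ is the smallest closed set of probability
one. The samples $\xi^1,\xi^2,\dots$ are defined on a complete probability
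space, are independent, and have law $\pP$. After discarding a null set, they
all lie in $S$. We put $\E_N[h(\xi)]\coloneqq(1/N)\sum_{i=1}^Nh(\xi^i)$. The
strong law of large numbers (SLLN) says that $\E_N[h(\xi)]\to\E[h(\xi)]$
\wpone\ if $h\colon\Xi\to\R$ is measurable with integrable negative part. The
limit may be $\infty$.

\paragraph{Integrands}
A map $f$ on $X\times\Xi$, with $X$ a metric space, is Carath\'eodory if it is
continuous in $x$ and measurable in $\xi$. A real-valued $f$ is random lower
semicontinuous if the epigraphs of the functions $f(\cdot,\xi)$ are closed
and, for each open $V\subset X\times\R$, the set of $\xi$ whose epigraph meets
$V$ is measurable.

\section{The stochastic program and its sample-based approximations}
\label{sec:setup}
We abbreviate
\[
F(u)\coloneqq\E[\mathscr{J}(Bu,\xi)],\quad
\widehat F_N(u)\coloneqq\E_N[\mathscr{J}(Bu,\xi)],\quad
G(u,\xi)\coloneqq\mathscr{G}(Bu,\xi),\quad
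\Uad\coloneqq\mathrm{dom}(\psi).
\]
The standing hypotheses are those of \cite[Assumption~2.1]{GM}.

\begin{assumption}[Problem data]
\label{ass:general}\leavevmode
\begin{enumerate}[nosep]
\item \emph{Spaces:} $W$ and $R\subset R_0$ are separable Banach spaces, and
the Banach space $U$ has a separable predual.
\item \emph{Operator:} $B\colon U\to W$ is linear, and $u_N\wsto u$ implies
$Bu_N\to Bu$.
\item \emph{Objective:} $\mathscr{J}$ is a finite, nonnegative, random lower
semicontinuous function on $W\times\Xi$.
\item \emph{Constraint:} $\mathscr{G}\colon W\times\Xi\to R_0$ is a
Carath\'eodory map that sends $B(U)\times\Xi$ into $R$. Its restriction to
$B(\Uad)\times\Xi$ is Carath\'eodory as a map into $R$. The cone $K\subset R$
is nonempty, closed, and convex.
\item \emph{Regularizer:} $\psi\colon U\to[0,\infty]$ is convex and
sequentially weakly$^*$ lower semicontinuous. The set $\Uad$ is nonempty,
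bounded, and sequentially weakly$^*$ closed.
\item \emph{Feasibility:} $F+\psi$ is finite at some feasible point of
\eqref{eq:P}.
\end{enumerate}
\end{assumption}

By (a) and (e), $\Uad$ is sequentially weakly$^*$ compact. By (b), $B$ is
bounded and $B(\Uad)$ is compact.

We regard an exactly enforced constraint as a penalty with infinite weight.
Fix a continuous function $\beta\colon R\to[0,\infty)$ whose zero set is $K$,
and weights $\gamma_N\in(0,\infty]$ with $\gamma_N\to\infty$. With the
convention $\infty\cdot0=0$, consider
\begin{equation}
\tag{P$_N$}\label{eq:PN}
\min_{u\in\Uad}\ \widehat F_N(u)+\psi(u)+\pi_N(u),
\qquad\text{where}\quad
\pi_N(u)\coloneqq\gamma_N\E_N[\beta(G(u,\xi))].
\end{equation}
Finite weights give the Moreau--Yosida-type regularization of \cite{GM}. The
choice $\gamma_N=\infty$ and $\beta=\mathrm{dist}(\cdot,K)$ gives
$\gamma_N\beta=I_K$, and hence the SAA problem with the constraints
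$G(u,\xi^i)\in K$, $i=1,\dots,N$.

Limit points of solutions to \eqref{eq:PN} may depend on the samples. We
therefore need an estimate that holds at all points simultaneously.

\begin{lemma}[Fatou's lemma for sample averages]
\label{lem:fatou}
Let $X$ be a separable metric space, and let $f\colon X\times\Xi\to\R$ be
Carath\'eodory or random lower semicontinuous. Suppose that $f$ is bounded
below by an integrable function of $\xi$ alone. Then, \wpone, for every $\cN$
and every sequence $(x_N)_{\cN}$ with a limit $x\in X$,
\[
\liminf\,\E_N[f(x_N,\xi)]\ge\E[f(x,\xi)].
\]
\end{lemma}

\begin{proof}
For each nonempty set $O$ in a countable base of $X$, put
$f_O(\xi)\coloneqq\inf_{y\in O}f(y,\xi)$. This function is measurable. Indeed,
in the Carath\'eodory case the infimum may be taken over a countable dense
subset of $O$. In the other case, $f_O(\xi)<t$ exactly when the epigraph of
$f(\cdot,\xi)$ meets $O\times(-\infty,t)$. By the SLLN, \wpone,
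$\E_N[f_O(\xi)]\to\E[f_O(\xi)]$ for all $O$.

On this event, let $x_N\to x$, and choose basic sets $O_j\ni x$ with diameters
tending to zero. For each $j$, eventually $x_N\in O_j$, so
$\liminf\E_N[f(x_N,\xi)]\ge\E[f_{O_j}(\xi)]$. Lower semicontinuity gives
$f_{O_j}\to f(x,\cdot)$ pointwise as $j\to\infty$, and Fatou's lemma finishes
the proof.
\end{proof}

\begin{corollary}
\label{cor:feasible}
Under Assumption~\ref{ass:general}, the following holds \wpone. Whenever
$(u_N)_{\cN}\subset\Uad$ satisfies $u_N\wsto\bar u$ and
$\limsup\pi_N(u_N)<\infty$, the point $\bar u$ is feasible for \eqref{eq:P}.
\end{corollary}

\begin{proof}
Since $\gamma_N\to\infty$, we have $\E_N[\beta(G(u_N,\xi))]\to0$.
Lemma~\ref{lem:fatou} with $X=B(\Uad)$ and $f=\beta\circ\mathscr{G}$ gives
$\E[\beta(G(\bar u,\xi))]=0$.
\end{proof}

\section{Consistency of optimal values and minimizers}
\label{sec:primal}
Denote the optimal values of \eqref{eq:P} and \eqref{eq:PN} by
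$\vartheta^\star$ and $\vartheta_N$.

\begin{proposition}
\label{prop:primal}
Under Assumption~\ref{ass:general}, \wpone, every problem \eqref{eq:PN} has a
solution, $\vartheta_N\to\vartheta^\star$, and all weak$^*$ limit points of
any sequence of solutions $(u_N)$ solve \eqref{eq:P}.
\end{proposition}

\begin{proof}
Let $(v_j)\subset\Uad$ be a minimizing sequence of feasible points for
\eqref{eq:P}. With probability one, $\pi_N(v_j)=0$ for all $N$ and $j$, and
$\widehat F_N(v_j)\to F(v_j)$ for all $j$. Hence $\vartheta_N<\infty$ and
$\limsup\vartheta_N\le\vartheta^\star<\infty$. The objective of \eqref{eq:PN}
is sequentially weakly$^*$ lower semicontinuous on $\Uad$, so it attains its
minimum.

Let $u_N\wsto\bar u$ along $\cN$. Since $\pi_N(u_N)\le\vartheta_N$,
Corollary~\ref{cor:feasible} shows that $\bar u$ is feasible.
Lemma~\ref{lem:fatou} with $f=\mathscr{J}$ and the lower semicontinuity of
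$\psi$ now give
\[
\vartheta^\star\le F(\bar u)+\psi(\bar u)
\le\liminf_{N\in\cN}\vartheta_N\le\vartheta^\star .
\]
Thus $\bar u$ solves \eqref{eq:P}. By the sequential compactness of $\Uad$, we
may choose $\cN$ so that $(\vartheta_N)_{\cN}$ converges to the lower limit of
the full sequence. Therefore $\vartheta_N\to\vartheta^\star$.
\end{proof}

\section{Consistency of KKT points}
\label{sec:KKT}
We first state the optimality systems of \eqref{eq:P} and \eqref{eq:PN}, and
then prove the main theorem.

\subsection{KKT conditions for the original problem}
The smoothness hypotheses are those of \cite[Assumption~4.1]{GM}.

\begin{assumption}[Compactness and smoothness]
\label{ass:smooth}
There are open sets $U_0\supset\Uad$ in $U$ and $W_0\supset B(U_0)$ in $W$ for
which the following hold.
\begin{enumerate}[nosep]
\item \emph{Parameters:} $\Xi$ is compact.
\item \emph{Derivatives:} $\mathscr{J}$ and $\mathscr{G}$ are continuously
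differentiable in $w\in W_0$ for each $\xi$, and their derivatives are
measurable in $\xi$.
\item \emph{Objective:} $\|D_w\mathscr{J}(w,\xi)\|\le L(\xi)$ on
$W_0\times\Xi$ for some integrable $L\colon\Xi\to[0,\infty)$.
\item \emph{Constraint:} On $B(U_0)\times\Xi$, the maps $\mathscr{G}$ and
$D_w\mathscr{G}$ are jointly continuous, with values in $R$ and in the bounded
linear operators from $W$ to $R$, respectively.
\end{enumerate}
\end{assumption}

Let $\mathcal{C}(\Xi;R)$ be the separable Banach space of continuous maps
$\Xi\to R$ with the supremum norm, and put
\[
\cG(u)\coloneqq G(u,\cdot),\qquad
\cK\coloneqq\{k\in\mathcal{C}(\Xi;R)\mid k(\xi)\in K\text{ for all }\xi\in S\}.
\]
For $u\in\Uad$, the set $\{\xi\mid G(u,\xi)\in K\}$ is closed. Hence $u$ is
feasible for \eqref{eq:P} if and only if $\cG(u)\in\cK$. The derivatives at
$u\in\Uad$ are
\[
\langle DF(u),h\rangle=\E[\langle D_w\mathscr{J}(Bu,\xi),Bh\rangle],
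\qquad
D\cG(u)h=D_w\mathscr{G}(Bu,\cdot)Bh .
\]
These formulas follow by integrating along segments, using dominated
convergence for $F$ and the compactness of $\Xi$ for $\cG$. The first also
holds with $\widehat F_N$ and $\E_N$ in place of $F$ and $\E$.

A pair $(\bar u,\bar\lambda)\in\Uad\times\mathcal{C}(\Xi;R)^*$ is a KKT point
of \eqref{eq:P} if
\begin{equation}
\label{eq:KKT}
0\in DF(\bar u)+\partial\psi(\bar u)+D\cG(\bar u)^*\bar\lambda,\quad
\cG(\bar u)\in\cK,\quad
\bar\lambda\in\cK^-,\quad
\langle\bar\lambda,\cG(\bar u)\rangle=0 .
\end{equation}
The constraint qualification at $\bar u$ is the linearized Slater condition
\begin{equation}
\label{eq:CQ}
\cG(\bar u)+D\cG(\bar u)(\hat u-\bar u)\in\mathrm{int}(\cK)
\quad\text{for some }\hat u\in\Uad .
\end{equation}

\begin{remark}
In \cite{GM}, the cone $\cK$ is defined with $\Xi$ in place of $S$, and it is
identified with the constraint of \eqref{eq:P} by assuming $S=\Xi$. In that
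case the definitions agree. In general our cone contains theirs, so the
hypothesis \eqref{eq:CQ} is no stronger, and the conclusion
$\bar\lambda\in\cK^-$ no weaker, than in \cite{GM}.
\end{remark}

\subsection{KKT conditions for the sample-based problems}
From now on, let $\beta$ be convex. The KKT conditions of \eqref{eq:PN} ask
for $u_N\in\Uad$ and $\mu_{N,1},\dots,\mu_{N,N}\in R^*$ with
\begin{equation}
\label{eq:KKTN}
0\in D\widehat F_N(u_N)+\partial\psi(u_N)
+\frac1N\sum_{i=1}^ND_uG(u_N,\xi^i)^*\mu_{N,i},
\qquad
\mu_{N,i}\in\partial(\gamma_N\beta)(G(u_N,\xi^i)).
\end{equation}
This covers both systems in \cite{GM}. If $\gamma_N=\infty$, then by
\eqref{eq:cone} the second inclusion means $G(u_N,\xi^i)\in K$,
$\mu_{N,i}\in K^-$, and $\langle\mu_{N,i},G(u_N,\xi^i)\rangle=0$. If
$\gamma_N<\infty$ and $\beta$ is differentiable, it means
$\mu_{N,i}=\gamma_ND\beta(G(u_N,\xi^i))$.

Following \cite{GM}, define $\lambda_N\in\mathcal{C}(\Xi;R)^*$ by
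$\langle\lambda_N,r\rangle\coloneqq
(1/N)\sum_{i=1}^N\langle\mu_{N,i},r(\xi^i)\rangle$,
and call $(u_N,\lambda_N)$ a KKT point of \eqref{eq:PN}. Such a point
satisfies
\begin{subequations}
\label{eq:lifted}
\begin{gather}
0\in D\widehat F_N(u_N)+\partial\psi(u_N)+D\cG(u_N)^*\lambda_N,
\label{eq:lifted-a}\\
\pi_N(u_N)+\langle\lambda_N,k-\cG(u_N)\rangle\le0
\quad\text{for all }k\in\cK .
\label{eq:lifted-b}
\end{gather}
\end{subequations}
Indeed, \eqref{eq:lifted-a} restates the first inclusion in \eqref{eq:KKTN},
and \eqref{eq:lifted-b} is the average over $i$ of the subgradient
inequalities
\[
\gamma_N\beta(G(u_N,\xi^i))
+\langle\mu_{N,i},k(\xi^i)-G(u_N,\xi^i)\rangle
\le\gamma_N\beta(k(\xi^i))=0 .
\]

\subsection{Consistency with and without regularization}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:general} and \ref{ass:smooth}, the following holds
\wpone. Let $(u_N,\lambda_N)_{\cN}$ be any sequence of KKT points of
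\eqref{eq:PN}, or more generally of solutions to \eqref{eq:lifted}, such that
$u_N\wsto\bar u$.
\begin{enumerate}[nosep]
\item If $\bar u$ satisfies \eqref{eq:CQ}, then $(\lambda_N)_{\cN}$ is
bounded, and hence has a weak$^*$ limit point.
\item For every weak$^*$ limit point $\bar\lambda$ of $(\lambda_N)_{\cN}$, the
pair $(\bar u,\bar\lambda)$ is a KKT point of \eqref{eq:P}.
\end{enumerate}
\end{theorem}

One null set serves all sequences. In particular, $\cN$, $u_N$, $\lambda_N$,
$\bar u$, and $\hat u$ may depend on the samples in any way, measurable or
not.

\begin{proof}
The function
$f((w,z),\xi)\coloneqq\langle D_w\mathscr{J}(w,\xi),w-z\rangle$ is
Carath\'eodory on $B(\Uad)^2\times\Xi$ and is bounded below by
$-\mathrm{diam}(B(\Uad))L(\xi)$. We work on an event of probability one on
which the conclusions of Corollary~\ref{cor:feasible} and of
Lemma~\ref{lem:fatou} for this $f$ hold.

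For $v\in\Uad$, linearize the smooth parts of the problem at $u_N$:
\begin{align*}
m_N(v)&\coloneqq\psi(v)-\psi(u_N)+\langle D\widehat F_N(u_N),v-u_N\rangle,\\
g_N(v)&\coloneqq\cG(u_N)+D\cG(u_N)(v-u_N).
\end{align*}
Define $m(v)$ and $g(v)$ in the same way, with $F$ and $\bar u\in\Uad$ in
place of $\widehat F_N$ and $u_N$. Then
\begin{equation}
\label{eq:limits}
\limsup m_N(v)\le m(v)<\infty
\qquad\text{and}\qquad
g_N(v)\to g(v)\ \text{ in }\mathcal{C}(\Xi;R).
\end{equation}
The first assertion follows from Lemma~\ref{lem:fatou} and the lower
semicontinuity of $\psi$, because
$m_N(v)=\psi(v)-\psi(u_N)-\E_N[f((Bu_N,Bv),\xi)]$ and $Bu_N\to B\bar u$. The
second holds because
$(w,\xi)\mapsto\mathscr{G}(w,\xi)+D_w\mathscr{G}(w,\xi)(Bv-w)$ is uniformly
continuous on the compact set $B(\Uad)\times\Xi$.

By the definition of $\partial\psi$, \eqref{eq:lifted-a} says that
$\langle\lambda_N,\cG(u_N)-g_N(v)\rangle\le m_N(v)$. Adding
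\eqref{eq:lifted-b} gives the key inequality
\begin{equation}
\label{eq:key}
\pi_N(u_N)+\langle\lambda_N,k-g_N(v)\rangle\le m_N(v)
\qquad\text{for all }v\in\Uad,\ k\in\cK .
\end{equation}

(a) By \eqref{eq:CQ} and \eqref{eq:limits}, there is $\rho>0$ such that $\cK$
contains the ball of radius $\rho$ about $g_N(\hat u)$ for all large $N$. In
\eqref{eq:key}, set $v=\hat u$ and take the supremum over $k$ in this ball.
Since $\pi_N\ge0$, we get $\rho\|\lambda_N\|\le m_N(\hat u)$. Thus
$\limsup\|\lambda_N\|\le m(\hat u)/\rho$.

(b) Pass to a subsequence with $\lambda_N\wsto\bar\lambda$. It is bounded by
the uniform boundedness principle, so by \eqref{eq:limits} the pairing in
\eqref{eq:key} converges, and
\begin{equation}
\label{eq:keylimit}
\limsup\pi_N(u_N)+\langle\bar\lambda,k-g(v)\rangle\le m(v)
\qquad\text{for all }v\in\Uad,\ k\in\cK .
\end{equation}
In particular, the first term is finite, and Corollary~\ref{cor:feasible}
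gives $\cG(\bar u)\in\cK$. Now drop this nonnegative term. Choosing
$k=\cG(\bar u)$ yields
\[
\psi(v)\ge\psi(\bar u)
-\langle DF(\bar u)+D\cG(\bar u)^*\bar\lambda,v-\bar u\rangle
\qquad\text{for all }v\in\Uad,
\]
which is the first condition in \eqref{eq:KKT}. Choosing $v=\bar u$ instead
yields $\langle\bar\lambda,k-\cG(\bar u)\rangle\le0$ for all $k\in\cK$. By
\eqref{eq:cone}, this gives the last two conditions.
\end{proof}

\begin{remark}
\label{rem:feasibility}
The proof of \cite[Theorem~4.10]{GM} derives \eqref{eq:lifted-b} without the
term $\pi_N(u_N)$ and arrives at
$\langle\bar\lambda,k-\cG(\bar u)\rangle\le0$ for all $k\in\cK$. This
inequality alone does not imply $\cG(\bar u)\in\cK$, since it holds for every
$\bar u$ when $\bar\lambda=0$. The feasibility argument for minimizers does
not apply either, because it compares objective values. Keeping $\pi_N(u_N)$
in \eqref{eq:key} and \eqref{eq:keylimit} supplies the missing step.
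\end{remark}

\end{document}
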